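\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ud}{\mathrm{ud}}
\newcommand{\mld}{\mathrm{mld}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Gaubin}{\genfrac{[}{]}{0pt}{}}

\begin{document}

\title{A rate threshold for the uniform comparison of two random parity-check codes over the erasure channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We draw two independent codes of length $n$ and fixed rate $R$ from the random parity-check matrix ensemble over a fixed field $\F_q$, and ask whether one of them decodes at least as well as the other at every erasure probability. For unambiguous decoding we find a threshold $R_*=R_*(q)$, with $R_*(2)\approx0.7815$. As $n\to\infty$, the probability of this event tends to $0$ if $R<R_*$, and it stays bounded away from $0$ and $1$ if $R>R_*$. Above the threshold the number of crossings of the two error curves is tight, and we identify its subsequential limit laws. For every rate other than $R_*$ and $1-R_*$ we also compute the limit in probability of the number of crossings divided by $\sqrt n$, under unambiguous and under maximum likelihood decoding. In the second case the limit is $1/\pi$ times the gap, on the arcsine scale, between the first linear programming bound and the Gilbert--Varshamov bound.
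\end{abstract}

\section{Introduction}

\subsection{Background}

The $q$-ary erasure channel erases each symbol independently with probability $\ep$ and delivers the others intact. It is the basic model of packet loss. The value of $\ep$ is often unknown when a code is chosen, so one would like to know whether a comparison of two codes at one value of $\ep$ remains valid at the others.

Shen and Fu \cite{SF} expressed the decoding error probabilities of a linear code through its incorrigible sets. Chan, Fu and Xiong \cite{CFX} studied the ensemble $\R_{m,n}$ of uniformly random $m\times n$ parity-check matrices over $\F_q$. They computed the average error probabilities and their exponents. For unambiguous decoding they also computed the variance, and deduced concentration around the mean in a range of rates. Averages for nonlinear codes were obtained in \cite{Chan}, and the error exponents of typical random codes are treated in \cite{BF,Truong}. These probabilistic results concern one channel at a time. They do not say how the error curves of two members of the ensemble lie relative to each other.

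In network reliability there are constructions of pairs of graphs whose reliability curves cross repeatedly \cite{Kelmans,KP}. Our question concerns typical pairs. The closest probabilistic precedent that we know is the work of Kabluchko and Klimovsky \cite{KK} on the random energy model, where the zeros of the partition function are described by a Gaussian analytic function in one phase and by a Poisson series in another. Both kinds of limit appear below. Here, however, the error probability is not a sum over codewords, and the codewords are not independent. In fact the high moments of the weight distribution are far larger than Gaussian ones \cite{LM}.

\subsection{Statement of the main results}

Fix $q$ and $0<R<1$, and let $n\to\infty$ with $m=(1-R)n$ an integer. Let $H,H'$ be independent matrices in $\R_{m,n}$, with kernels $C,C'$. Write $P_\ud(H,\ep)$ and $P_\mld(H,\ep)$ for the error probabilities of $C$ under unambiguous and maximum likelihood decoding. For $*\in\{\ud,\mld\}$, let $X_*$ be the number of \emph{crossings}, that is, of points of $(0,1)$ at which
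\[P_*(H,\ep)-P_*(H',\ep)\]
changes sign. Thus $X_\ud=0$ means that one code is at least as good as the other for every $\ep$. We write a.a.s.\ for ``with probability tending to $1$''.

Let $h_q$ be the $q$-ary entropy function. Define $\delta,\delta^\perp,\delta_*\in(0,1-1/q)$ and $R_*$ by
\[h_q(\delta)=1-R,\qquad h_q(\delta^\perp)=R,\qquad
h_q(\delta_*)=\delta_*+\sqrt{\frac{\delta_*(1-\delta_*)}{q-1}}=1-R_*.\]
Lemma \ref{geom} shows that $\delta_*$ is unique and that $R_*>1/2$. The number $\delta$ is the Gilbert--Varshamov distance.

We first show that above $R_*$ the number of crossings does not grow with $n$. Put $\rho=(q-1)(1-\delta)/\delta$, and let $d$ be the least positive integer for which
\[\lambda_n:=q^{-m}\binom nd(q-1)^{d-1}\ge1.\]
By Stirling's formula, $d-\delta n$ is positive and of order $\log n$, and $\lambda_n\in[1,\rho]$ for large $n$.

\begin{theorem}\label{high}
Let $R>R_*$ and $\ep_0=(1-R-\delta)/(1-\delta)$. Along any subsequence on which $\lambda_n\to\lambda$, the variable $X_\ud$ converges in distribution to the number of zeros in $(0,\ep_0)$ of
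\begin{equation}\label{S}
S(\ep)=\sum_{j\in\mathbb Z}(\Pi_j-\Pi_j')\ep^j,
\end{equation}
where the $\Pi_j,\Pi'_j$ are independent Poisson variables with mean $\lambda\rho^j$. This number is finite, and it takes every non-negative integer value with positive probability. Moreover, a.a.s.\ the two maximum likelihood curves cross exactly $X_\ud$ times in $(0,1-R]$.
\end{theorem}

Next we count the crossings on the scale $\sqrt n$. Put
\[\delta_\LP=\frac1q\Big(\sqrt{(q-1)(1-\delta^\perp)}-\sqrt{\delta^\perp}\Big)^2,\qquad
\kappa_0=1-R-\frac{\sqrt{4R(1-R)(q-1)+1}-1}{2(q-1)}.\]
The first number is the $q$-ary form of the first linear programming bound on the relative distance \cite{MRRW}. The second occurs in the variance exponent of \cite{CFX}.

\begin{theorem}\label{count}
Let $R\notin\{R_*,1-R_*\}$. Then, in probability,
\begin{align*}
\frac{X_\ud}{\sqrt n}&\to\frac1\pi\Big(\arcsin\sqrt{\min\{\delta_\LP,(1-1/q)\kappa_0\}}-\arcsin\sqrt\delta\Big)_+,\\
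\frac{X_\mld}{\sqrt n}&\to\frac1\pi\Big(\arcsin\sqrt{\delta_\LP}-\arcsin\sqrt\delta\Big).
\end{align*}
The first limit is positive if and only if $R<R_*$. The second is always positive.
\end{theorem}

\begin{remark}
For $1-R_*<R<R_*$, the proof shows that all but $o(\sqrt n)$ of the crossings under unambiguous decoding occur before the point $\ep$ with $R=(1-\ep)/(1+(q-1)\ep^2)$. This is the curve on which the variance exponent of \cite{CFX} changes its formula. For $R>R_*$, all but a tight number of the maximum likelihood crossings occur at $\ep>1-R$, where $R$ exceeds the capacity.
\end{remark}

\begin{remark}
The constants are small. For $q=2$ and $R=1/2$ they are about $0.0174$ and $0.0348$, so the main terms reach $1$ only at lengths of the order of a thousand.
\end{remark}

Finally we answer the question of uniform comparison. Let $I_i(C)$ be the number of incorrigible sets of size $i$, that is, of $i$-subsets of $[n]$ that contain the support of a nonzero codeword.

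\begin{theorem}\label{threshold}
Let $p_n(R)$ be the probability that $X_\ud=0$.
\begin{enumerate}
\item If $R<R_*$, then $p_n(R)\to0$.
\item If $R>R_*$, then $0<\liminf_n p_n(R)\le\limsup_n p_n(R)<1$. Also $\liminf_n p_n(R)\to1$ as $R\to1$.
\item If $R>R_*$, then a.a.s.\ $X_\ud=0$ holds if and only if either $I_i(C)\le I_i(C')$ for all $i$, or $I_i(C)\ge I_i(C')$ for all $i$.
\end{enumerate}
\end{theorem}

Section \ref{Pre} sets up the notation. Section \ref{Est} gives three estimates for $\R_{m,n}$. The first reduces the error probability to the weight enumerator, and the other two describe the Poisson and the Gaussian fluctuations of the weight enumerator. Theorems \ref{high}, \ref{count} and \ref{threshold} are proved in Sections \ref{P1}, \ref{P2} and \ref{P3}. The proof of the Gaussian estimate is deferred to Section \ref{App}, and Section \ref{Con} concludes.

\section{Preliminaries}\label{Pre}

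Throughout, $Q=q-1$, $k=n-m$ and $\tau=n^{-1/3}$. The positive constants $c,K$ are independent of $n$ and may change from line to line. We write $a\preceq b$ for $a\le n^Kb$. A prime marks a quantity attached to $C'$.

A \emph{line} is a one-dimensional subspace of $\F_q^n$. The weight $|L|$ of a subspace $L$ is the size of its support. Each line lies in $C$ with probability $q^{-m}$, and these events are pairwise independent.

We describe the channel by any of the three coordinates
\[\ep,\qquad x=\frac{\ep}{1-\ep},\qquad\theta=\arctan(\sqrt Q\,\ep),\]
which may also be complex. Symbols with the same subscript, such as $\ep_0,x_0,\theta_0$, denote the same point. Put $\theta_q=\arctan\sqrt Q$.

\subsection{Two decoding principles and duality}

Let $C(E)$ be the space of codewords supported in $E\subset[n]$, and let $H_E$ be the submatrix of $H$ with columns in $E$. When $E$ is erased, $q^{\dim C(E)}$ codewords agree with the received word. Unambiguous decoding fails unless there is only one, and maximum likelihood decoding picks one at random. Put $t=0$ in the first case and $t=1/q$ in the second, with $0^0=1$. Then
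\[P_*(H,\ep)=\sum_E\big(1-t^{\dim C(E)}\big)\ep^{\#E}(1-\ep)^{n-\#E}.\]
For a matrix $B$, let $e(B)$ be the smaller of its two dimensions minus its rank. Thus $e(H_E)=\dim C(E)-(\#E-m)_+$. Define
\[V_i=\sum_{\#E=i}\frac{t^{e(H'_E)}-t^{e(H_E)}}{1-t},\qquad D_i=t^{(i-m)_+}V_i,\qquad D(x)=\sum_iD_ix^i.\]
Then $P_*(H,\ep)-P_*(H',\ep)=(1-t)\Delta(\ep)$, where $\Delta(\ep)=(1-\ep)^nD(x)$.

Let $A_w$ be the number of lines of weight $w$ in $C$. Put
\[W(\ep)=\sum_w(A_w-A'_w)\ep^w,\qquad U(x)=(1+x)^nW(\ep)=\sum_iU_ix^i,\]
so that
\[U_i=\sum_w(A_w-A_w')\binom{n-w}{i-w}=\frac1Q\sum_{\#E=i}\big(q^{\dim C(E)}-q^{\dim C'(E)}\big).\]

A.a.s.\ $H$ has full rank, and conditionally on this $C$ is a uniform $[n,k]_q$ code. Hence $(C^\perp,C'^\perp)$ has, up to $o(1)$ in total variation, the law of our pair at rate $1-R$. We mark its quantities by $\perp$. In the full rank case $\dim C^\perp([n]\setminus E)=\dim C(E)+m-\#E$, and therefore
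\begin{equation}\label{dual}
V_i=V^\perp_{n-i},\qquad U_i=q^{i-m}U^\perp_{n-i},\qquad
U(x)=q^{-m}(1+qx)^nW^\perp\Big(\frac1{1+qx}\Big).
\end{equation}
For $t=1/q$ this also gives
\begin{equation}\label{dualml}
D(x)=q^m(x/q)^nD^\perp(q/x).
\end{equation}

\subsection{A comparison function}

Put $\theta_-=\arcsin\sqrt\delta$ and $\theta_+=\arcsin\sqrt{\delta_\LP}=\theta_q-\arcsin\sqrt{\delta^\perp}$. Note that $\ep_-=\rho^{-1/2}$. The involution $x\mapsto1/(qx)$ is $\theta\mapsto\theta_q-\theta$. It carries $x_\pm$ at rate $R$ to $x_\mp$ at rate $1-R$.

For $0<\theta<\theta_q$, define a unit vector $\varphi_\theta$ on $\F_q$ by $\varphi_\theta(0)=\cos\theta$ and $\varphi_\theta(a)=Q^{-1/2}\sin\theta$ for $a\ne0$. Its unitary Fourier transform is $\varphi_{\theta_q-\theta}$, and the distribution $\varphi_\theta^2$ has entropy $h_q(\sin^2\theta)$ in base $q$. By Hirschman's uncertainty principle these two entropies sum to at least $1$. Equality requires a function whose modulus is constant on its support \cite{OP}, so the inequality is strict here. Taking $\theta=\theta_-$ gives $\theta_-<\theta_+$.

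For $1\le p\le2$ and $x>0$ define
\[T_p(x)=q^{-m/p}\big((1+x)^p+Qx^p\big)^{n/p},\qquad
T(x)=\begin{cases}x^{\delta n}(1+x)^{n-\delta n}&(x\le x_-),\\
T_2(x)&(x_-\le x\le x_+),\\
q^{-m}(1+qx)^{n-\delta^\perp n}&(x\ge x_+).\end{cases}\]
Since $q^m=\rho^{\delta n}(1-\delta)^{-n}$, the first expression equals $T_p(x)$ when $\ep^p=1/\rho$. By substitution,
\begin{equation}\label{dualT}
T(x)=q^{-m}(qx)^nT^\perp(1/(qx)),
\end{equation}
and the same identity holds for $T_2$. Hence $T$ is continuous. The weighted AM--GM inequality gives $T\le T_2$.

Let $\alpha(x)=n^{-1}\,\mathrm d\log T/\mathrm d\log x$. On the three intervals it equals, respectively,
\[\delta+(1-\delta)\ep,\qquad\frac{\ep+Q\ep^2}{1+Q\ep^2},\qquad(1-\delta^\perp)\frac{qx}{1+qx}.\]
It is continuous and increases from $\delta$ to $1-\delta^\perp$, with slope bounded below on bounded sets. Concavity gives $h_q(u)>qu/Q$ for $0<u<Q/q$. So there is a unique $x_0$ with
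\[\alpha(x_0)=1-R,\]
and $\ep_0>1/\rho$, because $\alpha=q\delta/Q$ at $\ep=1/\rho$. By (\ref{dualT}), $x_0^\perp=1/(qx_0)$.

\begin{lemma}\label{geom}
The number $\delta_*$ exists and is unique, and $R_*>1/2$. The sign of $x_0-x_-$ is that of $R_*-R$, and the sign of $x_+-x_0$ is that of $R-(1-R_*)$. The length of $(\theta_-,\theta_+)\cap(0,\theta_0)$ is
\[\Theta(R):=\Big(\arcsin\sqrt{\min\{\delta_\LP,Q\kappa_0/q\}}-\arcsin\sqrt\delta\Big)_+.\]
\end{lemma}

\begin{proof}
Let $g(u)=h_q(u)-u-\sqrt{u(1-u)/Q}$. Then $g(0)=g(Q/q)=0$, $g'(0+)=-\infty$ and $g'(Q/q)=-q/(2Q)$. Also $g''(u)$ has the sign of $\ln q-4\sqrt{Qu(1-u)}$. So $g'$ rises, falls, and possibly rises again to a negative value. Its signs must be $-,+,-$. Hence $g$ has exactly one interior zero $\delta_*$, where it passes from negative to positive.

Since $\alpha(x_-)=1-R-g(\delta)$, the first assertion on signs follows, and the second is its dual. At $R=1/2$ we have $x_0^2=x_-x_+=1/q$, so $x_-<x_0$ and $R_*>1/2$.

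The middle expression for $\alpha$ is increasing on $(0,1)$, and it equals $1-R$ when $RQ\ep^2+\ep=1-R$. At that point $\kappa_0=1-R-R\ep=q\ep^2/(1+Q\ep^2)$, so $\sin^2\theta=Q\kappa_0/q$. This gives the length.
\end{proof}

For $R>R_*$, the number $\ep_0$ is thus the one in Theorem \ref{high}.

\subsection{Zeros of holomorphic functions}

We use two standard consequences of the Poisson--Jensen formula for a holomorphic function $F\not\equiv0$.
\begin{itemize}
\item[(J1)] If $|F|\le B|F(u_0)|$ on $|u-u_0|\le2r$, then $F$ has at most $\log_2B$ zeros in $|u-u_0|\le r$.
\item[(J2)] Let $\Omega$ be a fixed disc or annulus and $\Gamma\subset\Omega$ a fixed compact set. If $\sup_\Omega|F|\preceq\max_\Gamma|F|$, then $F$ has $O(\tau^{-1}\log n)=o(\sqrt n)$ zeros in $\Omega$ at distance at least $c\tau$ from $\partial\Omega$.
\end{itemize}
The second holds because Green's function with a pole in $\Gamma$ is at least a constant times the distance to $\partial\Omega$.

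\section{Three estimates for the ensemble $\R_{m,n}$}\label{Est}

Put $\tilde U_i=q^{-(i-m)_+}U_i$ and $M_i(x)=q^{-(i-m)_+}x^{-i}T(x)$. By (\ref{dual}) and (\ref{dualT}),
\begin{equation}\label{dualM}
\tilde U_i=\tilde U^\perp_{n-i},\qquad M_i(x)=M^\perp_{n-i}(1/(qx)).
\end{equation}

\begin{lemma}\label{reduce}
For both decoders, the following hold a.a.s.
\begin{itemize}
\item[(a)] For all $0\le i\le n$ and $x>0$, we have $|\tilde U_i|\preceq M_i(x)$ and $|V_i-\tilde U_i|\preceq e^{-c|i-m|}M_i(x)$.
\item[(b)] Suppose that $R>1-R_*$. Then $|V_i-\beta_i\tilde U_i|\le e^{-cn}M_i(x)$ for $|i-m|\le\eta n$ and $|x-x_0|\le\eta$. Here $\eta>0$ is a constant and the $\beta_i\in[1/4,1]$ are deterministic.
\item[(c)] Both codes have minimum distance at least $\delta n$, and $V_i=U_i$ for $i\le\delta n+\log^2n$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $i\geq1$ and let $b=\max\{m,i\}$.

\textbf{Step 1: Fourier expansion.} Let $\omega$ be a nontrivial additive character of $\F_q$, and put $\gamma_r=\prod_{j<r}(t-q^j)$. Then $|\gamma_r|\le q^{r(r-1)/2}$. Let $B$ be an $m\times i$ matrix with $i\le m$. The identity $y^l=\sum_r\Gaubin lr_q\prod_{j<r}(y-q^j)$ gives
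\[t^{e(B)}=\sum_{L\le\ker B}\gamma_{\dim L}.\]
The indicator of $L\le\ker B$ is the average of $\omega(\operatorname{tr}BY^T)$ over the matrices $Y$ with rows in $L$. So the Fourier coefficient of $t^{e(B)}$ at a matrix of rank $r$ is
\[\sum_{j\ge0}\gamma_{r+j}q^{-m(r+j)}\Gaubin{i-r}{j}_q=\gamma_rq^{-br}\beta_{i,r},\qquad
\beta_{i,r}:=\E\,(tq^{-r})^{e(B_r)}\in[0,1].\]
Here $B_r$ is a uniform $(m-r)\times(i-r)$ matrix, and the equality uses the same identity with $y=tq^{-r}$. By transposition, the expression on the right is also valid for $i>m$. The number $\beta_i:=\beta_{i,1}$ is at least the probability that $B_1$ has full rank. Hence $\beta_i\ge\max\{1/4,1-q^{-|i-m|}\}$.

For $L\le\F_q^n$, let $\chi_L$ be the sum of $\omega(\operatorname{tr}HY^T)$ over the $m\times n$ matrices $Y$ with row space $L$. Let $N(L)=\binom{n-|L|}{i-|L|}$. Then
\[\sum_{\#E=i}t^{e(H_E)}=\sum_{r=0}^{\min\{m,i\}}\Phi_r,\qquad\Phi_r=\gamma_rq^{-br}\beta_{i,r}\sum_{\dim L=r}N(L)\chi_L.\]
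The term $\Phi_0$ is deterministic. For a line, $\chi_L=q^m\mathbf 1_{L\le C}-1$, so $\Phi_1'-\Phi_1=(1-t)\beta_i\tilde U_i$.

\textbf{Step 2: $L^p$ bounds.} For $\dim L=r$ the $\chi_L$ are orthogonal, with $\E|\chi_L|^2\le q^{mr}$. M\"obius inversion of $\sum_{L_0\le L}\chi_{L_0}=q^{mr}\mathbf 1_{L\le C}$ gives
\[\E|\chi_L|\le\sum_j\Gaubin rj_qq^{j(j-1)/2}=\prod_{j<r}(1+q^j)\le Kq^{r(r-1)/2}.\]
By Riesz--Thorin interpolation, for $1\le p\le2$ and any coefficients $a_L$,
\[\E\Big|\sum_{\dim L=r}a_L\chi_L\Big|^p\le Kq^{(2-p)r(r-1)/2+(p-1)mr}\sum_L|a_L|^p.\]
Let $\nu_r=\E\,N(L_r)^{p-1}$, where $L_r$ is a uniform $r$-dimensional subspace of $\F_q^i\subset\F_q^n$. Since $N$ decreases under inclusion, $\nu_r$ decreases with $r$. Double counting gives $\sum_{\dim L=r}N(L)^p=\binom ni\Gaubin ir_q\nu_r$, and $\Gaubin ir_q\le4q^{r(i-r)}$. Therefore
\[\E|\Phi_r|^p\le Kq^{-r}\sigma^r\binom ni\nu_r,\qquad
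\sigma:=q^{i+(p-1)m-pb}=\begin{cases}q^{-(m-i)}&(i\le m),\\q^{-(p-1)(i-m)}&(i>m).\end{cases}\]
We have $N(L)x^i\le x^{|L|}(1+x)^{n-|L|}$. Summing $p$-th powers over lines gives
\[\sigma\binom ni\nu_1\le q^{1+(p-1)m-pb}\sum_{\dim L=1}N(L)^p\le q\big(q^{m-b}x^{-i}T_p(x)\big)^p.\]
Now apply Minkowski's inequality to $\sum_{r\ge2}\Phi_r$. Whenever $T(x)=T_p(x)$, we obtain
\begin{equation}\label{L1}
\E|\tilde U_i|\le KM_i(x),\qquad\E|V_i-\beta_i\tilde U_i|\le K(\sigma\nu_2/\nu_1)^{1/p}M_i(x).
\end{equation}

If $p-1$, $i/n$ and $1-i/n$ are bounded away from $0$, then $\nu_2\le Ke^{-cn}\nu_1$. To see this, form $L_2$ from $L_1$ by adjoining a uniform vector of $\F_q^i$. Conditioning it to lie outside $L_1$ costs a factor of at most $2$. Each of the $i-|L_1|$ coordinates outside the support of $L_1$ joins the support with probability $Q/q$, and it then multiplies $N$ by at most $i/n$. Thus
\[\nu_2\le2\,\E\big[N(L_1)^{p-1}y^{i-|L_1|}\big],\qquad y=\tfrac1q+\tfrac Qq(i/n)^{p-1}\le1-c.\]
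The two factors are monotone in $|L_1|$ in opposite directions. Chebyshev's association inequality gives $\nu_2\le2\nu_1\E y^{i-|L_1|}\le4\nu_1(1-(1-y)/q)^i$.

\textbf{Step 3: small $\ep$.} We have
\begin{equation}\label{mean}
\E A_w\le q^{-m}\rho^w(1+Q/\rho)^n=\rho^{w-\delta n}.
\end{equation}
Stirling's formula gives $\sum_{w<\delta n}\E A_w=O(n^{-1/2})$. So the event $\mathcal G$ that both minimum distances are at least $\delta n$ holds a.a.s.

Let $i\le m$ and $\#E=i$. The number $(1-t^{\dim C(E)})/(1-t)$ lies between $0$ and the number of lines in $C(E)$, and it equals the latter if $\dim C(E)\le1$. Given that one line lies in $C(E)$, the probability that another one does is at most $q^{i-m}$. Hence, with
\[\Sigma_i=2\sum_{w\ge\delta n}\rho^{w-\delta n}\binom{n-w}{i-w},\]
we have $\E[|U_i|;\mathcal G]\le\Sigma_i$ and $\E[|V_i-U_i|;\mathcal G]\le q^{i-m}\Sigma_i$. The probability that $\mathcal G$ holds and $V_i\ne U_i$ is also at most $q^{i-m}\Sigma_i$. For $i\le\delta n+\log^2n$ we have $\Sigma_i\le e^{o(n)}$, which proves (c). For $\ep\le1/\rho$ we have $\Sigma_i\le2nM_i(x)$.

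\textbf{Step 4: conclusion.} For $1/\rho\le\ep\le\ep_+$ we have $T=T_p$ for some $p\in[1,2]$. Choose $x_1<\min\{x_0,x_-\}$ with $\ep_1>1/\rho$. On $[x_1,x_+]$ the exponent $p$ is bounded away from $1$.

For $i\le m$, (\ref{L1}) and Step 3 give the bounds in (a), in expectation on $\mathcal G$, for every $x\le x_+$. For $i>m$, (\ref{L1}) gives them on $[x_1,x_+]$. They extend to $x<x_1$, because $M_i$ is then decreasing on $(0,x_0)$. For each $i$, take the infimum of the bound over $x\le x_+$ and apply Markov's inequality with a factor $n^2$. This proves (a) for $x\le x_+$. The range $x\ge x_+$ follows from the dual pair, by (\ref{dual}) and (\ref{dualM}).

If $R>1-R_*$, then $x_0\in(x_1,x_+)$. Part (b) follows in the same way from (\ref{L1}) and the bound on $\nu_2/\nu_1$.
\end{proof}

Part (a) implies that, for all complex $x\neq0$,
\begin{gather}
|D_i|\preceq(t/q)^{(i-m)_+}|x|^{-i}T(|x|),\qquad|D(x)|\preceq T(|x|),\label{Dbound}\\
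|D(x)-U(x)|\preceq e^{-cn(x_0-|x|)^2}T(|x|)\qquad(|x|\le x_0).\label{DU}
\end{gather}
To obtain (\ref{DU}), let $u=1+c(x_0-|x|)$ with $c$ small, so that $u|x|\le(|x|+x_0)/2$. Part (a) at the point $u|x|$ gives
\[|D_i-U_i|\,|x|^i\preceq u^{-m}T(u|x|)=T(|x|)\exp\Big(-n\int_{|x|}^{u|x|}\big(\alpha(x_0)-\alpha(y)\big)\frac{\mathrm dy}y\Big).\]
The integral is at least $c(x_0-|x|)^2$.

The second estimate concerns the lightest codewords. Poisson laws for them go back to \cite{BC}; see also \cite{HHLT}. We include a proof of the joint version that we need. Put $s_j^{(n)}=A_{d+j}-A'_{d+j}$ and $S_n(\ep)=\ep^{-d}W(\ep)$. Let $s_j=\Pi_j-\Pi_j'$ as in (\ref{S}), and let $J$ be the least $j$ with $s_j\ne0$.

\begin{lemma}\label{poisson}
Let $0<R<1$, and suppose that $\lambda_n\to\lambda$ along a subsequence. The codes in this subsequence and the series $S$ can be realized on one probability space so that, almost surely:
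\begin{itemize}
\item[(a)] for all large $n$, any one prescribed a.a.s.\ event holds, and $J$ is the least $j$ with $s^{(n)}_j\ne0$;
\item[(b)] $\sum_j|s^{(n)}_j-s_j|r^j\to0$ and $\sum_j|s_j|r^j<\infty$ for every $0<r<\ep_-$;
\item[(c)] the zeros of $S$ in $(0,\ep_-)$ are simple, and none lies at a prescribed point.
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $j$ we have $\E A_{d+j}\to\lambda\rho^j$. A joint factorial moment of the $A_{d+j}$ counts tuples of distinct lines of weight $d+O(1)$, and the linearly independent tuples give the Poisson value in the limit.

A dependent tuple of rank $r$ consists of $r$ independent lines and boundedly many combinations of them. At least one of these combinations has $l\ge2$ nonzero coefficients. The expected number of choices in $C$ for the $r$ lines is $O(1)$. For all but a fraction $o(1)$ of the possible choices, such a combination has relative weight
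\[\tfrac Qq\big(1-(1-q\delta/Q)^l\big)+o(1),\]
which is larger than $\delta$ by a constant. So the dependent tuples contribute $o(1)$, and any finitely many $A_{d+j}$ converge to independent Poisson variables.

Next, $\sum_{j<-l}\E A_{d+j}\le Ke^{-cl}$. Pairwise independence gives $\E|s_j^{(n)}|\le(2\E A_{d+j})^{1/2}\le K\rho^{j/2}$ for $j\ge0$. Hence the coefficient sequences, together with their first nonzero indices, converge in distribution in the topology described in (a) and (b). Skorokhod's theorem, with the indicator of the prescribed event as an extra coordinate, gives (a) and (b).

The characteristic function of $S(\ep)$ is $\prod_j\exp(-2\lambda\rho^j(1-\cos\xi\ep^j))$. The factor with $\ep<|\xi|\ep^j\le1$ bounds it by $\exp(-c|\xi|^c)$ for $|\xi|\ge1$, locally uniformly in $\ep$. So $S(\ep)$ has a locally uniformly bounded density. By Bulinskaya's lemma \cite{AW}, a $C^1$ process with this property almost surely has no multiple zero. This proves (c).
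\end{proof}

The third estimate is a central limit theorem. Put $g_\theta=\varphi_\theta^{\otimes n}$, so that $\hat g_\theta=g_{\theta_q-\theta}$. Fix a constant $K_0$. Call $f:\F_q^n\to\mathbb R$ \emph{admissible} if $f(v)$ depends only on the weight of $v$, $\|f\|_2=1$, and
\[|f|\le n^{K_0}g_\theta,\qquad|\hat f|\le n^{K_0}\hat g_\theta\qquad\text{for some }\theta\in[\theta_-+\tau,\theta_+-\tau].\]
Define
\[Y_f=\Big(\frac{q^m}{2Q}\Big)^{1/2}\Big(\sum_{v\in C}f(v)-\sum_{v\in C'}f(v)\Big).\]

\begin{lemma}\label{gauss}
To each admissible $f$ one can attach a real random variable $\tilde Y_f$ with the following property. For all fixed $l$ and $A$, uniformly over admissible functions,
\[\E(Y_f-\tilde Y_f)^2=O(n^{-A}),\qquad\E\prod_{j=1}^l\tilde Y_{f_j}=\E\prod_{j=1}^l\xi_j+O(n^{-A}),\]
where the $\xi_j$ are centered jointly Gaussian variables with covariances $\langle f_i,f_j\rangle$.
\end{lemma}

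The proof is given in Section \ref{App}.

\section{Proof of Theorem \ref{high}}\label{P1}

We work on the space of Lemma \ref{poisson}, with the event of Lemma \ref{reduce} prescribed, and fix a typical sample point. Constants may now depend on this point. Put $G_n(\ep)=\ep^{-d}\Delta(\ep)$ and $S_0(\ep)=\ep^{-J}S(\ep)$. We have $G_n-S_n=(D(x)-U(x))/(x^d(1+x)^{n-d})$ and $d-\delta n=O(\log n)$. So for fixed $\eta>0$, (\ref{DU}) gives
\begin{equation}\label{GS}
|G_n(\ep)-S_n(\ep)|\preceq e^{-cn(x_0-|x|)^2}\Big(\frac{1+|x|}{|1+x|}\Big)^n\qquad(\eta\le|\ep|\le\ep_-,\ |x|\le x_0).
\end{equation}

\begin{lemma}\label{frozen}
Let $0<R<1$ and $0<\ep'<\min\{\ep_-,\ep_0\}$. Then $\ep^{-J}G_n\to S_0$ uniformly on a complex neighborhood of $[0,\ep']$.
\end{lemma}

\begin{proof}
For small $\eta$, the right side of (\ref{GS}) is exponentially small on the circle $|\ep|=\eta$ and on a thin neighborhood of $[\eta,\ep']$. By Lemma \ref{reduce}(c), $\ep^{-J}(G_n-S_n)$ is a polynomial for large $n$. The maximum principle makes it small inside the circle as well. Now use Lemma \ref{poisson}(b).
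\end{proof}

Assume from now on that $R>R_*$, so that $\ep_0<\ep_-$. Choose $\ep'<\ep_0$ such that $S$ has no zero in $[\ep',\ep_0]$. Apply Lemma \ref{frozen}, Hurwitz's theorem and symmetry under conjugation. For large $n$, the zeros of $\Delta$ in $(0,\ep']$ are simple, and there are as many of them as $S$ has in $(0,\ep_0)$. By (\ref{GS}) on the real axis, there is no further zero up to $x=x_0-\tau$.

To pass beyond $x_0$ we examine the coefficients. Put $d_1=d+J$ and $z_i=(i-d_1)/(n-d_1)$, so that $z_m\to\ep_0$. For $i\ge d_1$,
\[\frac{U_i}{\binom{n-d_1}{i-d_1}}=\sum_{j=0}^{i-d_1}s^{(n)}_{J+j}\prod_{l<j}\frac{i-d_1-l}{n-d_1-l}.\]
The product is at most $z_i^j$, and for fixed $j$ it is $z_i^j+o(1)$. By Lemma \ref{poisson}(b) the sum is $S_0(z_i)+o(1)$, uniformly for $d_1\le i\le m+\eta n$, if $\eta$ is small.

At the point $x=(i-\delta n)/(n-i)$, Stirling's formula gives $x^{-i}T(x)\le e^{o(n)}\binom{n-d_1}{i-d_1}$. Use this in Lemma \ref{reduce}(a) for $i<m-\eta n$, and in Lemma \ref{reduce}(b) for $|i-m|\le\eta n$. We get, uniformly,
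\begin{equation}\label{coef}
V_i=q^{-(i-m)_+}\binom{n-d_1}{i-d_1}\big(\beta_i^*S_0(z_i)+o(1)\big)\qquad(d_1\le i\le m+\eta n),
\end{equation}
where $\beta_i^*\in\{1,\beta_i\}$. By Lemma \ref{reduce}(c), $V_i=0$ for $i<d_1$.

Since $S_0(\ep_0)\ne0$, we may shrink $\eta$ so that the $V_i$ with $|i-m|\le\eta n$ all have one sign. Since $x_0=(m-\delta n)/(n-m)$, (\ref{coef}) also gives
\begin{equation}\label{Dm}
T(x_0)\preceq|D_m|x_0^m.
\end{equation}
Let $x\ge x_0-\tau$, and if $t=1/q$ assume also that $x\le qx_0$. The terms $D_ix^i$ with $|i-m|\le\eta n$ have a sum of modulus at least $n^{-K}T(x_0)(x/x_0)^m$. We show that the other terms are exponentially smaller.

For $i<m-\eta n$, use (\ref{Dbound}) at the point $y<x_0$ with $\alpha(y)=1-R-\eta/2$. It gives
\[|D_i|x_0^i\preceq T(x_0)(y/x_0)^{n\alpha(y)-i}\le e^{-cn}T(x_0),\]
while $(x/x_0)^{i-m}\le e^{Kn\tau}$. For $i>m+\eta n$, we have $D_i=0$ if $t=0$. If $t=1/q$, then (\ref{Dbound}) at $x_0$ gives
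\[|D_i|x^i\preceq q^{-2(i-m)}T(x_0)(x/x_0)^i\le q^{-\eta n}T(x_0)(x/x_0)^m.\]

Thus $D$ has no zero in $[x_0-\tau,\infty)$ under unambiguous decoding, and none in $[x_0-\tau,qx_0]$ under maximum likelihood decoding. The inequality $1-R>q\delta/Q$ is equivalent to $qx_0>(1-R)/R$, so the second interval reaches beyond $\ep=1-R$. The series $S$ is the same for both decoders. This proves the limit law and the last assertion of the theorem.

Finally, fix $l\ge0$. Take an integer polynomial with exactly $l$ zeros in $[0,\ep_0]$, all simple and interior. With positive probability, $S$ begins with a prescribed large integer multiple of this polynomial, and the rest of the series has $C^1$ norm at most a fixed constant on $[0,\ep_0]$. Then $S$ has exactly $l$ zeros in $(0,\ep_0)$. This completes the proof of Theorem \ref{high}.

\section{Proof of Theorem \ref{count}}\label{P2}

\subsection{Zeros up to $x_0$}

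\begin{lemma}\label{below}
Let $R\notin\{R_*,1-R_*\}$ and fix $K_1>0$. For both decoders, the number of zeros of $D$ in $(0,x_0+K_1\tau]$ and the number of its sign changes there are both $(\Theta(R)/\pi+o(1))\sqrt n$ in probability. Moreover, (\ref{Dm}) holds a.a.s.
\end{lemma}

\begin{proof}
Convergence in probability can be checked along subsequences, so Lemma \ref{poisson} is available for the pair and for its dual. For $R>R_*$ the lemma follows from Section \ref{P1}. Let $R<R_*$, and put $\theta_2=\min\{\theta_0,\theta_+\}$. Probability bounds below are understood on the event of Lemma \ref{reduce}.

\textbf{Step 1: the interval $I=[\theta_-+\tau,\theta_2-\tau]$.} This step also applies when $R=1-R_*$. Define the entire functions
\[F(\theta)=(Qq^m/2)^{1/2}\cos^n\theta\;\Delta(\ep),\qquad Y(\theta)=(Qq^m/2)^{1/2}\cos^n\theta\;W(\ep).\]
For $\theta\in I$ we have $Y(\theta)=Y_{g_\theta}$, and $\langle g_\theta,g_{\theta'}\rangle=\cos^n(\theta-\theta')$. For complex $\theta$, pairwise independence gives
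\begin{equation}\label{Ycomplex}
\E|Y(\theta)|^2\le(|\cos\theta|^2+|\sin\theta|^2)^n\le e^{2n(\im\theta)^2}.
\end{equation}
The function $|\cos\theta|\,|1-\ep|\,(1+2|x|+q|x|^2)^{1/2}$ is smooth near $[\theta_-,\theta_+]$, equals $1$ on the real axis, and is invariant under conjugation. Using $T\le T_2$ in (\ref{Dbound}) and (\ref{DU}), we obtain
\begin{gather}
|F(\theta)|\preceq e^{Kn(\im\theta)^2}\quad\text{near }[\theta_-,\theta_+],\label{Fbound}\\
|F(\theta)-Y(\theta)|\preceq e^{Kn^{0.32}-cn^{1/3}}\quad\text{within distance }n^{-0.34}\text{ of }I.\label{FY}
\end{gather}

Rescale by $u=\sqrt n\,\theta$. Let $\mathcal J$ be the set of integers $j$ with $[j,j+1]\subset\sqrt nI$, so that $\#\mathcal J\sim\Theta(R)\sqrt n$. Let $Z_j$ be the number of zeros of $F$ with $u\in[j,j+1)$.

Take any sequence $j=j(n)\in\mathcal J$. By (\ref{Ycomplex}), the functions $u\mapsto Y((j+u)/\sqrt n)$ are tight for locally uniform convergence. By Lemma \ref{gauss} and (\ref{FY}), both they and the corresponding rescalings of $F$ converge in distribution to the real Gaussian entire function with covariance $e^{-(u-u')^2/2}$. Two sequences whose difference tends to infinity in absolute value give independent limits.

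The limit function almost surely has only simple real zeros, and none at $0$ or $1$. By Rice's formula \cite{AW}, the number $Z$ of its zeros in $[0,1)$ has mean $1/\pi$. This is the local picture familiar from Kostlan polynomials \cite{EK}. Chebyshev's inequality now gives, for each fixed $B$,
\begin{equation}\label{LLN}
\frac1{\#\mathcal J}\sum_{j\in\mathcal J}\min\{Z_j,B\}\to\E\min\{Z,B\}\quad\text{in probability}.
\end{equation}
The same holds with sign changes in place of zeros.

To remove the truncation, let $1\le l\le n^{0.15}$, and take $l$ consecutive elements of $\mathcal J$ that include $j$. Let $\tilde Y_1,\dots,\tilde Y_l$ be the variables of Lemma \ref{gauss} at these points. Their Gaussian counterparts have covariances at most $e^{-(a-a')^2/2}$, so $\sum_a(\xi_a^2-1)$ has variance $O(l)$. Moments of quadratic Gaussian polynomials are comparable \cite[Chapter 5]{Janson}, so its eighth moment is $O(l^4)$. By Lemma \ref{gauss}, the same bound holds for $\sum_a(\tilde Y_a^2-1)$. The probability that all $|\tilde Y_a|\le3/4$ is therefore $O(l^{-4})$. Hence, except with probability $O(l^{-4})$,
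\begin{equation}\label{large}
|F|\ge1/2\quad\text{at one of these $l$ points}.
\end{equation}
By (\ref{Ycomplex}), the sub-mean value inequality and (\ref{FY}), we have $|F|\le e^{Kl^2}$ on $|u-j|\le3l$, except with probability $e^{-l^2}$. So (J1) shows that $Z_j>Kl^2$ has probability $O(l^{-4})$.

Taking $l=\lfloor n^{0.15}\rfloor$, we see that a.a.s.\ all $Z_j\le Kn^{0.3}$. Summing the tail bound gives $\E[Z_j;B<Z_j\le Kn^{0.3}]=O(1/B)$. Letting $B\to\infty$ in (\ref{LLN}), we find that the intervals $[j,j+1)$ contain $(\Theta(R)/\pi+o(1))\sqrt n$ zeros in total, and asymptotically as many sign changes.

\textbf{Step 2: the ends of $I$.} By (\ref{large}), a.a.s.\ there is a point with $|F|\ge1/2$ within $2\tau$ of each of $\theta_-$ and $\theta_2$. By (\ref{Fbound}) and (J1), there are $O(\log n+n\tau^2)=O(n^{1/3})$ zeros within any fixed multiple of $\tau$ of these two points.

\textbf{Step 3: below $\theta_-$.} Let $\Omega$ be the disc $|\ep-(\ep_--\eta)|<\eta$. By (\ref{mean}), $\E|A_w-A'_w|\le\sqrt2\rho^{(w-\delta n)/2}$. Together with Lemma \ref{reduce}(c), this shows that a.a.s.\ $|W(\ep)|\preceq|\ep|^{\delta n}$ for $|\ep|\le\ep_-$. Hence $|S_n|\preceq1$ on $\Omega$.

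Since $x_-<x_0$, (\ref{GS}) gives $G_n-S_n=o(1)$ on $\Omega$ if $\eta$ is small. At the center of $\Omega$, $G_n$ has a nonzero limit by Lemmas \ref{poisson} and \ref{frozen}. So (J2) gives $o(\sqrt n)$ zeros between the center and the point $\theta_--\tau$. Lemma \ref{frozen} gives $O(1)$ zeros between $0$ and the center.

\textbf{Step 4: from $x_+$ to $x_0$, when $R<1-R_*$.} Put
\[\zeta=\frac1{1+qx},\qquad\tilde G_n(\zeta)=\frac{D(x)}{q^{-m}(1+qx)^{n-d^\perp}}.\]
By (\ref{dual}), the same quotient with $U$ in place of $D$ is $S_n^\perp(\zeta)$. The point $x_+$ corresponds to $\zeta=\ep_-^\perp$, and $(x_+,x_0]$ corresponds to an interval below it. For $x_+\le|x|\le x_0$, (\ref{DU}) gives
\begin{equation}\label{GSdual}
|\tilde G_n-S_n^\perp|\preceq e^{-cn(x_0-|x|)^2}\Big(\frac{1+q|x|}{|1+qx|}\Big)^n.
\end{equation}
Apply Lemma \ref{poisson} to the dual pair, and use (\ref{GSdual}) in place of (\ref{GS}). The disc argument of Step 3 gives $o(\sqrt n)$ zeros in $[x_++\tau,x_++\eta]$. On a complex neighborhood of any compact subinterval of $(x_+,x_0)$ we have $\tilde G_n\to S^\perp$, so that subinterval contains $O(1)$ zeros.

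Almost surely $S^\perp$ does not vanish at the image of $x_0$. By (\ref{GSdual}) on the real axis, $|\tilde G_n|$ is then bounded below on $[x_0-\eta',x_0-\tau]$ for some $\eta'>0$. By (\ref{Dbound}), $|\tilde G_n|\preceq e^{Kn(\im x)^2}$ near $x_0$. So (J1), centered at $x_0-\tau$, gives $O(n^{1/3})$ zeros in $[x_0-\tau,x_0+K_1\tau]$. This finishes the count.

\textbf{Step 5: the bound (\ref{Dm}).} The bound says that $M_m(x_0)\preceq|V_m|$. By (\ref{dual}) and (\ref{dualM}) this statement is self-dual, so the case $R<1-R_*$ follows from Section \ref{P1}.

Let $1-R_*<R<R_*$, and put
\[f(v)=\cos^n\theta_0\,\binom{n-w}{m-w}\ep_0^m(1-\ep_0)^{n-m},\]
where $w$ is the weight of $v$. We have
\[g_{\theta_0}=\cos^n\theta_0\sum_E\ep_0^{\#E}(1-\ep_0)^{n-\#E}\mathbf 1_{\F_q^E},\]
and $f$ is the part of this sum with $\#E=m$. The indicator of a subspace has a non-negative Fourier transform. Hence $0\le f\le g_{\theta_0}$ and $0\le\hat f\le\hat g_{\theta_0}$.

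The vectors of weight $w=\lfloor n\sin^2\theta_0\rfloor$ carry mass at least $c/\sqrt n$ under $g_{\theta_0}^2$. The equation $\alpha(x_0)=1-R$ gives $(n-w)\ep_0=m-w+O(1)$, so $f\ge cn^{-1/2}g_{\theta_0}$ on these vectors. Thus $\|f\|_2\ge1/n$ for large $n$, and $f/\|f\|_2$ is admissible. By Lemma \ref{gauss},
\[\frac{(Q/2)^{1/2}\,U_m}{\|f\|_2\,M_m(x_0)}=Y_{f/\|f\|_2}\]
is asymptotically standard normal. So a.a.s.\ $M_m(x_0)\preceq|U_m|$, and Lemma \ref{reduce}(b) gives (\ref{Dm}).
\end{proof}

\subsection{Zeros beyond $x_0$}

Under unambiguous decoding, $x^{-m}D(x)$ is a polynomial in $1/x$ with constant term $D_m$. By (\ref{Dbound}) and (\ref{Dm}), its modulus is $\preceq|D_m|$ on the disc $|1/x|\le1/x_0$. By (J2) there are $o(\sqrt n)$ zeros with $x\ge x_0+\tau$. Hence $X_\ud/\sqrt n\to\Theta(R)/\pi$.

Under maximum likelihood decoding, (\ref{Dbound}) and (\ref{Dm}) give $|x^{-m}D(x)|\preceq|D_m|$ on the annulus $x_0\le|x|\le q^2x_0$. By Cauchy's inequality, the maximum of $|x^{-m}D(x)|$ on $|x|=qx_0$ is at least $|D_m|$. By (J2) there are $o(\sqrt n)$ zeros in $[x_0+\tau,q^2x_0-\tau]$.

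By (\ref{dualml}), the zeros in $[q^2x_0-\tau,\infty)$ correspond to the zeros of $D^\perp$ in $(0,x_0^\perp+O(\tau)]$. These are counted by Lemma \ref{below} at rate $1-R$. The involution $\theta\mapsto\theta_q-\theta$ shows that $\Theta(1-R)$ is the length of $(\theta_-,\theta_+)\cap(\theta_0,\theta_q)$. Therefore
\[\frac{X_\mld}{\sqrt n}\to\frac{\Theta(R)+\Theta(1-R)}\pi=\frac{\theta_+-\theta_-}\pi.\]
The assertions on positivity follow from $\theta_-<\theta_+$ and Lemma \ref{geom}. This completes the proof of Theorem \ref{count}.

\section{Proof of Theorem \ref{threshold}}\label{P3}

Part 1 follows from Step 1 of the proof of Lemma \ref{below}, which holds for every $R<R_*$.

Every subsequence has a further subsequence on which $\lambda_n$ converges. So the first assertion of Part 2 follows from Theorem \ref{high}.

Now let $R\to1$. Then $\rho\to\infty$ and $\ep_0\le h_q(\delta)=O(\rho^{-1}\log\rho)$. Choose $j_0$ with $\mu:=\lambda\rho^{j_0}\in[\rho^{-1/4},\rho^{3/4})$. With probability tending to $1$, uniformly in $\lambda$, we have $s_j=0$ for all $j<j_0$, and $|s_{j_0+1}|\ge(\mu\rho)^{1/2}\rho^{-1/4}$. From $\E|s_j|\le(2\lambda\rho^j)^{1/2}$ we get
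\[\E\sum_{j>j_0}|s_j|\ep_0^{j-j_0}=O(\rho^{-1/8}\log\rho),\qquad
\E\sum_{j>j_0+1}|s_j|\ep_0^{j-j_0-1}=O\big((\mu\rho)^{1/2}\rho^{-1/2}\log\rho\big).\]
Thus, with probability tending to $1$, the first nonzero term of $S$ dominates the rest on $(0,\ep_0]$, whether or not $s_{j_0}=0$. This proves Part 2.

For Part 3, take $t=0$, so that $D_i=I_i(C)-I_i(C')$ for all $i$. If these coefficients do not change sign, then $X_\ud=0$. Conversely, on the space used in Section \ref{P1}, $X_\ud=0$ for large $n$ means that $S_0$ has no zero in $[0,\ep_0]$. By (\ref{coef}), the $D_i$ with $d_1\le i\le m$ then have one sign, and the other $D_i$ vanish. This completes the proof of Theorem \ref{threshold}.

\section{Appendix: Proof of Lemma \ref{gauss}}\label{App}

As in \cite{LM}, we expand moments over the linear dependencies among codewords. The additional step is to flatten $f$ and $\hat f$ simultaneously beforehand.

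\textbf{Step 1: flattening.} Let $f$ be admissible with parameter $\theta$, and put
\[\mathcal A=\{g_\theta>q^{-m/2}e^{-n^{1/4}}\},\qquad\mathcal B=\{\hat g_\theta>q^{-k/2}e^{-n^{1/4}}\}.\]
Then $\#\mathcal A\le q^me^{2n^{1/4}}$ and $\#\mathcal B\le q^ke^{2n^{1/4}}$. Under the product distribution $g_\theta^2$, the variable $-\log_qg_\theta^2$ is a sum of $n$ bounded independent terms. Its mean is $nh_q(\sin^2\theta)\ge m+cn\tau$. By Hoeffding's inequality, $\|f\mathbf 1_{\mathcal A}\|_2\preceq e^{-cn^{1/3}}$. Likewise $\|\hat f\mathbf 1_{\mathcal B}\|_2\preceq e^{-cn^{1/3}}$.

Let
\[\tilde f=f-f\mathbf 1_{\mathcal A}-(\hat f\mathbf 1_{\mathcal B})^\vee,\]
where $\vee$ is the inverse Fourier transform. This is again a real function of the weight. By the Cauchy--Schwarz inequality,
\[\|(\hat f\mathbf 1_{\mathcal B})^\vee\|_\infty\le q^{-n/2}(\#\mathcal B)^{1/2}\|\hat f\mathbf 1_{\mathcal B}\|_2,\]
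and the analogous bound holds for the transform of $f\mathbf 1_{\mathcal A}$. With $\eta_n=e^{-n^{1/5}}$, we obtain for large $n$
\begin{equation}\label{flat}
\|f-\tilde f\|_2\le\eta_n,\qquad\|\tilde f\|_\infty\le\eta_nq^{-m/2},\qquad\|\hat{\tilde f}\|_\infty\le\eta_nq^{-k/2}.
\end{equation}
Set $\tilde Y_f=Y_{\tilde f}$. Pairwise independence gives $\E(Y_f-\tilde Y_f)^2\le\eta_n^2$.

Write $\tilde Y_f=(\Xi_f-\Xi_f')/\sqrt2$, where $\Xi_f=(q^m/Q)^{1/2}\sum_{v\in C}\tilde f(v)$. Since $C$ and $C'$ are independent, it suffices to prove the moment formula for the $\Xi_f$.

\textbf{Step 2: expansion.} For $L\le\F_q^l$, let $L^n$ be the set of tuples $(v_1,\dots,v_l)$ of vectors in $\F_q^n$ such that each of the $n$ coordinate $l$-tuples lies in $L$. Suppose that these coordinate tuples span $L_0$. Then all the $v_j$ lie in $C$ with probability $q^{-m\dim L_0}$. This is also the probability that the kernel of a uniform $m\times l$ matrix contains $L_0$. That kernel equals a given $L$ with probability $q^{-m\dim L}\psi_m(l-\dim L)$, where $\psi_m(i)=\prod_{j<i}(1-q^{j-m})$. Hence
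\begin{equation}\label{moment}
\E\prod_{j=1}^l\Xi_{f_j}=Q^{-l/2}\sum_{L\le\F_q^l}\psi_m(l-\dim L)\Lambda(L),\qquad
\Lambda(L):=q^{m(l/2-\dim L)}\sum_{L^n}\prod_{j=1}^l\tilde f_j(v_j).
\end{equation}
The number of subspaces $L$ does not depend on $n$, and each factor $\psi_m$ is $1+O(q^{-m})$.

Attach to $L$ the matroid on $[l]$ in which $\rk(A)$ is the dimension of the projection of $L$ to $A$. The vectors indexed by any basis of this matroid parametrize $L^n$. So if $B_1,B_2$ are disjoint bases, the Cauchy--Schwarz inequality gives, for arbitrary functions $\phi_j$,
\begin{equation}\label{CS}
\sum_{L^n}\prod_j|\phi_j(v_j)|\le\prod_{j\in B_1\cup B_2}\|\phi_j\|_2\prod_{j\notin B_1\cup B_2}\|\phi_j\|_\infty.
\end{equation}
We use Edmonds' theorem \cite{Edmonds}: a matroid on a set $G$ has two disjoint bases if and only if $\#(G\setminus A)\ge2(\rk G-\rk A)$ for all $A\subset G$.

\textbf{Step 3: $\Lambda(L)=O(\eta_n)$ unless $[l]$ is a disjoint union of two bases.} Choose $G\subset[l]$ to maximize $\#G-2\rk G$. Put
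\[l_1=\#G,\qquad r_1=\rk G,\qquad l_2=l-l_1,\qquad r_2=\dim L-r_1.\]
Let $L_1$ be the projection of $L$ to $G$. Let $L_2\le\F_q^{[l]\setminus G}$ consist of the elements of $L$ that vanish on $G$; its dimension is $r_2$.

By maximality and Edmonds' theorem, the matroid of $L_1$ has two disjoint bases. Maximality also gives
\[\#A\le2\big(\rk(A\cup G)-\rk G\big)\qquad(A\subset[l]\setminus G).\]
By the formula for the rank function of a dual matroid, this is Edmonds' condition for the matroid of $L_2^\perp$. So that matroid also has two disjoint bases. In particular, $l_1\ge2r_1$ and $2r_2\ge l_2$.

Fix $(v_j)_{j\in G}\in L_1^n$. The remaining vectors run over a coset of $L_2^n$. Poisson summation, (\ref{CS}) and (\ref{flat}) bound the modulus of the sum over this coset by
\[q^{n(r_2-l_2/2)}\sum_{(L_2^\perp)^n}\prod_{j\notin G}|\hat{\tilde f}_j(v_j)|\le K\eta_n^{2r_2-l_2}q^{m(r_2-l_2/2)}.\]
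By (\ref{CS}) and (\ref{flat}) again,
\[\sum_{L_1^n}\prod_{j\in G}|\tilde f_j(v_j)|\le K\eta_n^{l_1-2r_1}q^{m(r_1-l_1/2)}.\]
Therefore $|\Lambda(L)|\le K\eta_n^{(l_1-2r_1)+(2r_2-l_2)}$. If this exponent is $0$, then $l=2\dim L$, and $\#A\le2\rk A$ for all $A$. In that case Edmonds' theorem splits $[l]$ into two bases.

\textbf{Step 4: the remaining subspaces.} After relabeling, $l=2r$ and $L=\{(u,Bu):u\in\F_q^r\}$ with $B$ invertible. By (\ref{CS}), replacing each $\tilde f_j$ by $f_j$ changes $\Lambda(L)$ by $O(\eta_n)$. Let $\vartheta_j$ be the parameter of $f_j$. After the replacement, the modulus of the sum is at most $n^{K_0l}a^n$, where
\[a=\sum_{u\in\F_q^r}\prod_{j\le r}\varphi_{\vartheta_j}(u_j)\prod_{j\le r}\varphi_{\vartheta_{r+j}}((Bu)_j).\]
This is an inner product of two positive unit vectors, so $a\le1$. If $a=1$, the two vectors are equal. Dividing by their value at $u=0$ and taking logarithms, we get
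\[\sum_{j\le r}y_j\mathbf 1_{u_j\ne0}=\sum_{j\le r}y_{r+j}\mathbf 1_{(Bu)_j\ne0}\quad\text{for all }u,\qquad y_j=\log\frac{\tan\vartheta_j}{\sqrt Q}<0.\]
The functions $\mathbf 1_{\ell(u)\ne0}$, for pairwise non-proportional nonzero linear forms $\ell$, are linearly independent, because their Fourier transforms have disjoint nonempty supports away from $0$. So $B$ must be a monomial matrix. For any other $B$, compactness of $[\theta_-,\theta_+]$ gives $a\le1-c$, and then $\Lambda(L)=O(\eta_n)$.

A subspace with monomial $B$ is specified by a perfect matching of $[l]$ and one nonzero scalar for each pair. Each matching thus gives $Q^{l/2}$ subspaces. For each of them $\Lambda(L)=\prod\langle f_i,f_j\rangle+O(\eta_n)$, where the product runs over the pairs of the matching. So (\ref{moment}) is Wick's formula for $\E\prod_j\xi_j$, with error $O(\eta_n)$. This completes the proof of Lemma \ref{gauss}.

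\section{Conclusion}\label{Con}

We compared two independent codes from $\R_{m,n}$ over all erasure probabilities at once.
\begin{enumerate}
\item[(1).] Under unambiguous decoding there is a threshold $R_*$. Below it, a.a.s.\ neither code is uniformly better. Above it, the number of crossings is tight, its subsequential limit laws are explicit, and it is zero with probability bounded away from $0$.
\item[(2).] For $R\notin\{R_*,1-R_*\}$, we found the limit of the number of crossings divided by $\sqrt n$ under unambiguous and under maximum likelihood decoding.
\end{enumerate}
We have not determined the number of crossings at the two excluded rates, nor its order for rates that approach $R_*$ as $n$ grows. List decoding with list size $q^\ell>1$ is also left open. Its failures are caused by subcodes of dimension $\ell+1$, so the reduction to the weight enumerator in Lemma \ref{reduce} does not apply as it stands.

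\begin{thebibliography}{99}

\bibitem{AW} J.-M. Aza\"is, M. Wschebor: Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken (2009).

\bibitem{BF} A. Barg, G. D. Forney: Random codes: minimum distances and error exponents. IEEE Trans. Inform. Theory \textbf{48}(9), 2568--2573 (2002).

\bibitem{BC} E. A. Bender, E. R. Canfield: The fraction of subspaces of $\mathrm{GF}(q)^n$ with a specified number of minimal weight vectors is asymptotically Poisson. Electron. J. Combin. \textbf{4}, R3 (1997).

\bibitem{Chan} C. H. Chan: Decoding error probability of the random code ensemble over the erasure channel. arXiv:2609.04688 (2026).

\bibitem{CFX} C. H. Chan, F.-W. Fu, M. Xiong: Decoding error probability of random parity-check matrix ensemble over the erasure channel. Des. Codes Cryptogr. \textbf{93}, 51--77 (2025). arXiv:2108.09989.

\bibitem{EK} A. Edelman, E. Kostlan: How many zeros of a random polynomial are real? Bull. Amer. Math. Soc. \textbf{32}, 1--37 (1995).

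\bibitem{Edmonds} J. Edmonds: Lehman's switching game and a theorem of Tutte and Nash-Williams. J. Res. Nat. Bur. Standards \textbf{69B}, 73--77 (1965).

\bibitem{HHLT} J. Hao, H. Huang, G. Livshyts, K. Tikhomirov: Distribution of the minimal distance of random linear codes. arXiv:1912.12833 (2019).

\bibitem{Janson} S. Janson: Gaussian Hilbert Spaces. Cambridge University Press, Cambridge (1997).

\bibitem{KK} Z. Kabluchko, A. Klimovsky: Complex random energy model: zeros and fluctuations. arXiv:1201.5098 (2012).

\bibitem{Kelmans} A. K. Kelmans: Crossing properties of graph reliability functions. J. Graph Theory \textbf{35}, 206--221 (2000).

\bibitem{KP} A. K\"undgen, J. Patno: Expected reliability of communication protocols. arXiv:1705.06473 (2017).

\bibitem{LM} N. Linial, J. Mosheiff: On the weight distribution of random binary linear codes. arXiv:1806.08392 (2018).

\bibitem{MRRW} R. J. McEliece, E. R. Rodemich, H. Rumsey, L. R. Welch: New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities. IEEE Trans. Inform. Theory \textbf{23}(2), 157--166 (1977).

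\bibitem{OP} M. \"Ozaydin, T. Przebinda: An entropy-based uncertainty principle for a locally compact abelian group. J. Funct. Anal. \textbf{215}, 241--252 (2004).

\bibitem{SF} L. Shen, F.-W. Fu: The decoding error probability of linear codes over the erasure channel. IEEE Trans. Inform. Theory \textbf{65}(10), 6194--6203 (2019).

\bibitem{Truong} L. V. Truong, G. Cocco, J. Font-Segura, A. Guill\'en i F\`abregas: Concentration properties of random codes. arXiv:2203.07853 (2022).

\end{thebibliography}
\end{document}
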